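\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Open Problem}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PM}{\mathcal{P}_{\mathcal{M}}}
\newcommand{\GM}{\overline{\Gamma^*_{\mathcal{M}}}}
\newcommand{\cl}{\mathrm{C}}
\newcommand{\qu}{\mathrm{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title{Entropy vectors certify non-classicality in the\\ triangle and Bell causal structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
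The entropy vector of a set of observed variables lists the Shannon entropies of all its subsets. Weilenmann and Colbeck asked whether the classical and quantum triangle causal structures give rise to the same closed set of entropy vectors. We show that they do not. One pair of entangled qubits suffices to produce three trits whose seven entropies cannot be approached by classical models, whatever their alphabets. We prove the corresponding statement for the Bell causal structure, without post-selection. This contradicts a published no-go theorem, which relies on the closure of the set of achievable entropy vectors being a convex cone. We show that this closure is in general not convex, and our certificates are non-linear. Finally, we treat all causal structures with one generation of unobserved sources and one of observed variables: their classical and quantum versions can be separated by entropy vectors exactly when they can be separated by distributions.
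\end{abstract}

\section{Introduction}

Whether given correlations can be explained by a given causal structure may depend on whether the unobserved causes are classical or quantum. The first example is due to Bell~\cite{Bell}. Another is the triangle, in which three observed variables share independent causes in pairs~\cite{Fritz,RGB4}; here the difference is now known to occur even for binary outcomes~\cite{Don}. Since the sets of compatible distributions are hard to describe, it is common to keep only the entropies of the subsets of the observed variables~\cite{FritzChaves,CLG,CMG,review}. The number of these does not depend on the alphabets, and many causal constraints become linear in them.

It is natural to ask whether anything distinctively quantum survives this simplification. The entropic Bell inequalities of Braunstein and Caves~\cite{BC} do not answer the question, because they use entropies post-selected on particular settings. Neither do the recent violations of classical information inequalities by von Neumann entropies~\cite{Fanizza,Sun}, which concern quantum states and not observed outcomes. Weilenmann and Colbeck argued in~\cite{linelike} that no function of the observed entropies can certify non-classicality in the Bell causal structure or in any other line-like one. In~\cite{WC} they derived many non-Shannon constraints for the classical triangle and searched without success for quantum violations. They left open whether the classical and quantum sets of entropy vectors differ for some causal structure, and whether they differ for the triangle (Open Problems~8 and~10 of~\cite{WC}).

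In this paper we show that the sets differ for the triangle, for the Bell causal structure, and for every causal structure with two generations that has non-classical quantum correlations at all. After fixing notation in Section~\ref{sec:notation}, we prove in Section~\ref{sec:rigid} that the closure of the set of achievable entropy vectors need not be convex, contrary to what is stated in~\cite{review,linelike,WC}. Zhang and Yeung observed that on a certain ray of entropy space only a discrete set of points comes from distributions~\cite{ZY}. Taking the closure ordinarily removes this discreteness, but we find that it persists when the sources are independent. Near the discrete points the entropy vector determines much of the distribution.

In Section~\ref{sec:triangle} we use this to separate the classical and quantum triangle. The example is a small perturbation of three trits obeying $X=Y+Z$. Its entropies reveal enough about the rare failures of this relation to exhibit the violation of a Bell-type inequality. The argument builds on the approximate rigidity of parity distributions introduced by Boreiri et al.~\cite{Boreiri}. Section~\ref{sec:bell} treats the Bell and square causal structures, and Section~\ref{sec:general} derives the general classification. We conclude in Section~\ref{sec:conclusion}. The conflict with earlier work is explained in Appendix~\ref{app:discrepancy}.

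\section{Entropy vectors of causal structures}\label{sec:notation}

As in the quantum part of~\cite{WC}, we consider \emph{two-generation} causal structures $\cC$. These have finitely many unobserved parentless nodes, the \emph{sources}, and observed childless nodes $X_1,\ldots,X_n$. The observed alphabets are finite, with no bound on their size.

In the classical version $\cC^\cl$, the sources are independent random variables and each $X_i$ is a function of its parents and of private randomness. We absorb the private randomness into a source when convenient. In the quantum version $\cC^\qu$, each source distributes the parts of a quantum state to its children, and $X_i$ is the outcome of a measurement on the parts received. The sets of observed distributions are denoted $\PM(\cC^\cl)\subseteq\PM(\cC^\qu)$.

The entropy vector of a distribution $P$ is $\bH(P)=(H(X_S))_{\emptyset\neq S\subseteq\{1,\ldots,n\}}$. We use natural logarithms. Following~\cite{linelike,WC}, we define
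\[
\GM(\cC^\cl):=\overline{\{\bH(P):P\in\PM(\cC^\cl)\}},
\]
and likewise $\GM(\cC^\qu)$. Three causal structures play a special role. Writing the parents of each observed node in brackets, they are:
\begin{itemize}
\item the \emph{triangle} $C_3$, with nodes $X(B,C)$, $Y(A,C)$, $Z(A,B)$;
\item the \emph{square} $C_4$, with nodes $U(B,D)$, $X(B,C)$, $Y(A,C)$, $V(A,D)$;
\item the \emph{line} $P_4$, obtained from the square by deleting $D$. It is equivalent to the Bell causal structure with settings $U,V$ and outcomes $X,Y$~\cite{Fritz}.
\end{itemize}
Every distribution in $\PM(C_3^\qu)$ obeys \emph{Finner's inequality}~\cite{Finner,Renou}: for any sets of outcomes $E_1,E_2,E_3$,
\begin{equation}\label{eq:finner}
P(X\in E_1,\,Y\in E_2,\,Z\in E_3)^2\leq P(X\in E_1)\,P(Y\in E_2)\,P(Z\in E_3).
\end{equation}

Distances between distributions are in total variation. Asymptotic notation refers to the sequence of distributions under consideration, and $s\asymp t$ means that $s=O(t)$ and $t=O(s)$.

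\section{Rigidity and the failure of convexity}\label{sec:rigid}

For $n\geq3$, let $\mathbf{w}_n$ be the vector whose $S$-component is $\min(|S|,n-1)$. We call a distribution on $\{1,\ldots,N\}^n$ \emph{Latin of order $N$} if any $n-1$ of the variables are independent and uniform and determine the remaining one. Its entropy vector is $(\ln N)\mathbf{w}_n$. Up to relabelling outcomes, a Latin distribution of order $2$ is uniform on the strings of even parity, and one with $n=N=3$ is uniform on the solutions of $X=Y+Z$ in $\Z_3$.

\begin{prop}\label{prop:rigid}
Let $P^{(k)}$ be a sequence of distributions with $\bH(P^{(k)})\to\lambda\mathbf{w}_n$. Suppose that either
\begin{itemize}
\item[(a)] $n=3$ and every $P^{(k)}$ obeys~\eqref{eq:finner}, or
\item[(b)] two of the variables are independent under every $P^{(k)}$.
\end{itemize}
Then $\lambda=\ln N$ for a positive integer $N$ and, after relabelling outcomes, a subsequence converges to a Latin distribution of order $N$.
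\end{prop}

\begin{proof}
Label the values of each variable $1,2,\ldots$ in order of decreasing probability. The value $x$ then has probability at most $1/x$, so $\E\ln X_i\leq H(X_i)$. The sequence is therefore tight, and a subsequence converges to a distribution $P$ on $\mathbb{N}^n$.

The entropy of each variable conditioned on the others tends to zero. So does the relative entropy between the distribution of any $n-1$ variables and the product of their marginals. These quantities are lower semicontinuous, so they vanish for $P$. At each point of the support we thus have $P(x_1,\ldots,x_n)=\prod_{j\neq i}P(x_j)$ for every $i$, and hence $P(x_1)=\cdots=P(x_n)$. By pairwise independence, any two possible values of two different variables occur together. All non-zero marginal probabilities are therefore equal, and $P$ is Latin of some order $N$.

It remains to show that no entropy is carried by events of vanishing probability. Under $P^{(k)}$, let $s_i$, $\bar s_i$ and $s$ be the negative logarithms of the probabilities of the observed value of $X_i$, of the tuple omitting $X_i$, and of the full tuple. The variable $s-\bar s_i$ is non-negative and its mean tends to zero. The variable $\sum_{j\neq i}s_j-\bar s_i$ is a log-likelihood ratio $\ln(p/q)$ whose mean tends to zero. Its negative part has mean at most $\sum(q-p)_+$, which tends to zero by Pinsker's inequality. Hence $\E|s-\sum_{j\neq i}s_j|\to0$ for each $i$, and so $\E|s_i-s_j|\to0$. For $M:=\min_i s_i$ it follows that $\E M\to\lambda$.

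On the other hand, $M\to\ln N$ in probability. For large $k$, Markov's inequality gives $\Pr(s_i>t)\leq(\lambda+1)/t$. The event $s_i>t$ depends only on $X_i$, so either hypothesis implies
\[
\Pr(M>t)\leq\big((\lambda+1)/t\big)^{3/2}\qquad\text{for }t\geq\lambda+1.
\]
This bound is integrable, so $\E M\to\ln N$.
\end{proof}

\begin{cor}\label{cor:nonconvex}
For each of $C_3$, $C_4$ and $P_4$, classical or quantum, $\lambda\mathbf{w}_n\in\GM$ if and only if $e^\lambda$ is a positive integer. None of these six sets is convex.
\end{cor}

\begin{proof}
Necessity follows from Proposition~\ref{prop:rigid}, since $U$ and $Y$ are independent in $C_4$ and $P_4$. For sufficiency, take the sources uniform on $\Z_N$ and let each be added by one of its children and subtracted by the other.
\end{proof}

Consider now a sequence of distributions converging to a Latin distribution. We call the $N$ values of each variable that survive in the limit \emph{regular}. A tuple of regular values is an \emph{error} if it lies outside the support of the limit. The \emph{truncation} $\hat X_i$ is obtained from $X_i$ by replacing all irregular values with one fixed regular value. Truncation is local, so it preserves compatibility with a causal structure. We write
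\[
\xi_i:=H(X_i)-H(\hat X_i),\qquad p_i:=\Pr(X_i\text{ is irregular}),
\]
and let $e$ be the probability that the truncated tuple is an error. By subadditivity,
\begin{equation}\label{eq:trunc}
0\leq H(X_S)-H(\hat X_S)\leq\sum_{i\in S}\xi_i.
\end{equation}

\begin{lemma}\label{lem:trunc}
We have $p_i\leq o(1)\,\xi_i$. If $H(X_1|X_2\ldots X_n)\leq\eta\ln(1/\eta)+O(\eta)$ with $\eta\to0$, then
\[
e\leq(1+o(1))\,\eta+o(1)\sum_i\xi_i.
\]
\end{lemma}

\begin{proof}
There is a constant $K$ such that, given $\hat X_i$, each irregular value has conditional probability at most $Kp_i$. Hence $\xi_i\geq p_i\ln(1/(Kp_i))$, and the first claim follows from $p_i\to0$.

Let $e'\to0$ be the probability that all variables are regular and form an error. In the same way, $H(X_1|X_2\ldots X_n)\geq e'\ln(1/(K'e'))$ for a constant $K'$. This function of $e'$ is increasing near zero, so $e'\leq(1+o(1))\eta$. Finally, $e\leq e'+\sum_ip_i$.
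\end{proof}

\section{Entropic separation in the triangle scenario}\label{sec:triangle}

In this section, arithmetic on outcomes is in $\Z_3=\{0,1,-1\}$, and
\[
\omega:=e^{2\pi i/3},\qquad \eta:=\eps^{19/2},\qquad \eps\to0.
\]
The distribution of a trit $R$ is determined by its \emph{bias} $s=\E\,\omega^R$, through $\Pr(R=r)=\frac13(1+2\re(s\omega^{-r}))$. Near $s=0$ its entropy is a smooth function of $s$, with
\begin{equation}\label{eq:trit}
\ln3-H(R)=|s|^2+O(|s|^3).
\end{equation}
For independent trits $\alpha,\beta,\gamma$ with biases $a,b,c$, we denote by $L_{a,b,c}$ the distribution of
\begin{equation}\label{eq:linear}
(X_0,Y_0,Z_0):=(\gamma+\beta,\ \gamma-\alpha,\ \alpha+\beta).
\end{equation}
An error is an outcome with $X\neq Y+Z$. The distributions $L_{a,b,c}$ are classical and have no errors.

\subsection{The quantum strategy}

The sources $A$ and $B$ distribute classical trits $\alpha$ and $\beta$, each with bias $\eps$, and $Z=\alpha+\beta$. The source $C$ selects one of three modes and announces it to both of its children.
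\begin{enumerate}
\item With probability $1-\frac95\eta$ it sends a trit $\gamma$ with bias $-\eps^5$. The outputs are $X=\gamma+\beta$ and $Y=\gamma-\alpha$.
\item With probability $\eta$ it sends a uniform $s\in\{1,-1\}$. The outputs are $X=s$ and $Y=-s$.
\item With probability $\frac45\eta$ it sends $(|00\rangle+|11\rangle)/\sqrt2$. The outputs $X,Y\in\{1,-1\}$ are the results of measuring $\cos\theta\,\sigma_z+\sin\theta\,\sigma_x$, with $\theta=2\pi\beta/3$ for $X$ and $\theta=-2\pi\alpha/3$ for $Y$.
\end{enumerate}
In the third mode $X$ and $Y$ are uniform on $\{1,-1\}$ for every $Z$. They agree with certainty if $Z=0$, and with probability $\frac14$ otherwise. We call the resulting distribution $Q_\eps$.

\begin{thm}\label{thm:triangle}
For all sufficiently small $\eps>0$, every $P\in\PM(C_3^\cl)$ satisfies
\[
\|\bH(P)-\bH(Q_\eps)\|_\infty>\eps^{16}.
\]
In particular, $\GM(C_3^\cl)\subsetneq\GM(C_3^\qu)$.
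\end{thm}

Since only one source is quantum, the theorem also separates both hybrid triangle scenarios of~\cite{WC} from the classical one.

\subsection{Classical models with few errors}

For a distribution $P$ on $\Z_3^3$, we split the error probability as $e=f+\sum_mg_m+\sum_mk_m$, where $m\in\Z_3$ and
\begin{align*}
f&:=P(Z=0,\ X\neq Y),\\
g_m&:=P(m+1,m-1,1)+P(m-1,m+1,-1),\\
k_m&:=P(X=Y=m,\ Z\neq0).
\end{align*}
For $Q_\eps$, up to $o(\eta)$, the second mode contributes $\eta/3$ to each of $f$ and $g_0$. The third contributes $\eta/5$ to $g_0$ and $\eta/15$ to each of $k_{\pm1}$. Hence, up to $o(\eta)$,
\begin{equation}\label{eq:qerrors}
f=\tfrac13\eta,\qquad g_0=\tfrac8{15}\eta,\qquad k_{\pm1}=\tfrac1{15}\eta,\qquad g_{\pm1}=k_0=0,\qquad e=\eta.
\end{equation}
Thus $g_0$ accounts for more than half of the errors. Part~(b) of the next lemma shows that this is a non-classical feature. Part~(a) is a $\Z_3$ version of Result~1 of~\cite{Boreiri}.

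\begin{lemma}\label{lem:half}
Consider a classical triangle model with outputs in $\Z_3$ and error probability $e$.
\begin{itemize}
\item[(a)] There are trits $\alpha(A)$, $\beta(B)$, $\gamma(C)$ such that $(X,Y,Z)$ equals~\eqref{eq:linear} with probability at least $1-4e$.
\item[(b)] If, along a sequence of models, $e$ and the biases of these trits tend to zero, then $g_m\leq(\frac12+o(1))\,e$ for each $m$.
\end{itemize}
\end{lemma}

The proof is given in Appendix~\ref{app:half}.

\subsection{Reading the errors from the entropies}

Two combinations of entropies carry information about the types of error. For the first, suppose that $Z$ has bias $\eps^2(1+o(1))$ and that $e=O(\eta)$. The biases of $Z$ and $X-Y$ differ by $O(\eta)$, and $\re\E(\omega^Z-\omega^{X-Y})=\frac32(f-\sum_mk_m)$. Expanding~\eqref{eq:trit} to first order gives
\begin{equation}\label{eq:first}
H(Z)-H(X-Y)=-3\eps^2\Big(f-\sum_mk_m\Big)+o(\eps^2\eta).
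\end{equation}
The second combination is non-linear:
\[
\Lambda(P):=\left(1+\frac{I(X\!:\!Z)}{\ln3-H(X)}\right)\left(1+\frac{I(Y\!:\!Z)}{\ln3-H(Y)}\right).
\]
It responds to the errors through the quantity
\begin{equation}\label{eq:T}
T(P):=\E\big[(1-\omega^{-Z})(\omega^X-\omega^{Y+Z})\big]=3\sum_m(k_m-g_m)\,\omega^m.
\end{equation}
To state this precisely, write $a=|a|e^{i\varphi_a}$ and $b=|b|e^{i\varphi_b}$, and put
\[
\Phi(a,b):=\frac{|a|}{|b|}+\frac{|b|}{|a|}-|ab|\big(1+2|a|\cos3\varphi_a+2|b|\cos3\varphi_b\big).
\]

\begin{lemma}\label{lem:expand}
Let $|a|\asymp|b|\asymp\eps$ and $|c|\asymp\eps^5$, and let $P$ be a distribution on $\Z_3^3$ within distance $O(\eta)$ of $L_{a,b,c}$.
\begin{itemize}
\item[(a)] $\ln3-H(X)=|bc|^2(1+o(1))$ and $\ln3-H(Y)=|ac|^2(1+o(1))$. The quantities $I(X\!:\!Z)$, $I(Y\!:\!Z)$ and $\ln3-H(X|X-Y)$ are $O(\eps^{12})$.
\item[(b)] $\ln\Lambda(P)=2\ln\Phi(a,b)+O(\eps^{7/2})$.
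\item[(c)] If $a/\eps\to1$ and $b/\eps\to1$, then $\displaystyle\ln\Lambda(P)=2\ln\Phi(a,b)-\re\frac{T(P)}{bc}+o(\eps^{7/2})$.
\end{itemize}
\end{lemma}

This is a direct calculation, carried out in Appendix~\ref{app:expand}. The lemma applies to $Q_\eps$ with $a=b=\eps$ and $c=-\eps^5$, and~\eqref{eq:qerrors} gives $T(Q_\eps)=-(\frac95+o(1))\eta$. Using also~\eqref{eq:first} and $\eps^{12}=o(\eps^2\eta)$, we find that $Q_\eps$ satisfies
\begin{align}
\ln\Lambda(Q_\eps)&=2\ln(2-\eps^2-4\eps^3)-\big(\tfrac95+o(1)\big)\eps^{7/2},\label{eq:qLambda}\\
H(Z)-H(XY)+\ln3&=-\big(\tfrac35+o(1)\big)\eps^2\eta.\label{eq:qfirst}
\end{align}

The exponents are chosen so that the errors affect $\Lambda$ at order $\eps^{7/2}$. This is smaller than the order $\eps^3$ at which $\Lambda$ depends on the phases of $a$ and $b$. A classical imitation of $Q_\eps$ must therefore first match these phases, and then has to reproduce the effect of the errors.

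\subsection{Proof of Theorem~\ref{thm:triangle}}

Suppose that along a sequence $\eps\to0$ there are classical distributions $P$ with $\|\bH(P)-\bH(Q_\eps)\|_\infty\leq\eps^{16}$. Then $\bH(P)\to(\ln3)\mathbf{w}_3$. By Proposition~\ref{prop:rigid} we may assume that $P$ converges to $L_{0,0,0}$. Let $\hat P$ be the distribution of the truncations $\hat X,\hat Y,\hat Z$. From now on $e,f,g_m,k_m$ refer to $\hat P$, and $x,y$ are the biases of $\hat X,\hat Y$.

\medskip\noindent\emph{Step 1: the number of errors.}
By data processing, $I(\hat X\!:\!\hat Z)$ and $I(\hat Y\!:\!\hat Z)$ are $O(\eps^{12})$. By Pinsker's inequality, conditioning on $\hat Z=z$ changes $x$ and $y$ by $O(\eps^6)$. Since $\hat X=\hat Y+\hat Z$ with probability $1-e$, we get $x=\omega^zy+O(\eps^6+e)$ for every $z$. Comparing $z=0$ with $z=1$ shows that
\begin{equation}\label{eq:gap}
|x|,|y|=O(\eps^6+e).
\end{equation}
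As $H(X),H(Y)\leq\ln3+\eps^{16}$, it follows that $\xi_X,\xi_Y=O(\eps^{12}+e^2)$. Next,~\eqref{eq:trunc} gives
\begin{equation}\label{eq:HXY}
H(XY)-\ln3\leq H(\hat X-\hat Y)+\xi_X+\xi_Y.
\end{equation}
Together with~\eqref{eq:qfirst} and $H(\hat X-\hat Y)=H(\hat Z)+O(e)$, this yields $\xi_Z=O(e+\eta)$.

Fano's inequality for $Q_\eps$ implies $H(X|YZ)\leq\eta\ln(1/\eta)+O(\eta)$. Lemma~\ref{lem:trunc} now gives $e\leq(1+o(1))\eta+o(e+\eta)$, and we conclude that
\begin{equation}\label{eq:step1}
e\leq(1+o(1))\eta,\qquad \xi_X,\xi_Y=O(\eps^{12}),\qquad \xi_Z=O(\eta).
\end{equation}

\medskip\noindent\emph{Step 2: the sizes of the source biases.}
By Lemma~\ref{lem:half}(a), $\hat P$ is within $O(\eta)$ of some $L_{a,b,c}$. Under $Q_\eps$ the variable $Z$ has bias $\eps^2$, so~\eqref{eq:step1} gives $H(\hat Z)=\ln3-\eps^4+O(\eps^6)$. The bias of $\hat Z$ is $ab+O(\eta)$, and therefore
\begin{equation}\label{eq:ab}
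|ab|=\eps^2+O(\eps^4).
\end{equation}
Truncation does not increase entropy, so $|x|,|y|\geq(1-o(1))\eps^6$. Both are $O(\eps^6)$ by~\eqref{eq:gap}. Since $x=bc+O(\eta)$ and $y=\bar ac+O(\eta)$, we obtain $|a|\asymp|b|\asymp\eps$, $|c|\asymp\eps^5$ and
\begin{equation}\label{eq:bc}
|bc|\geq(1-o(1))\eps^6.
\end{equation}

\medskip\noindent\emph{Step 3: their phases.}
Truncation can only decrease the numerators and increase the denominators in the definition of $\Lambda$. For $Q_\eps$ the numerators are $O(\eps^{12})$ and the denominators are $\eps^{12}(1+o(1))$. Hence
\begin{equation}\label{eq:compare}
\ln\Lambda(\hat P)\leq\ln\Lambda(Q_\eps)+O(\eps^4).
\end{equation}
By Lemma~\ref{lem:expand}(b) and~\eqref{eq:qLambda}, this implies $\Phi(a,b)\leq2-\eps^2-4\eps^3+O(\eps^{7/2})$. In view of~\eqref{eq:ab}, we get $|a|/|b|+|b|/|a|\leq2+O(\eps^3)$, so $|a|$ and $|b|$ are both $\eps(1+O(\eps^{3/2}))$. Consequently
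\begin{equation}\label{eq:Philower}
\Phi(a,b)\geq2-\eps^2-2\eps^3(\cos3\varphi_a+\cos3\varphi_b)-O(\eps^4).
\end{equation}
Comparing the two bounds on $\Phi$ shows that both cosines tend to $1$.

Adding constants to $\alpha$ and $\beta$, and shifting the outputs accordingly, multiplies $a$ and $b$ by powers of $\omega$. It leaves $e$, $\Phi$ and all entropies unchanged. We may thus assume that $a/\eps\to1$ and $b/\eps\to1$.

\medskip\noindent\emph{Step 4: the types of error.}
Insert Lemma~\ref{lem:expand}(c), \eqref{eq:qLambda} and~\eqref{eq:Philower} into~\eqref{eq:compare}. This gives $\re(T(\hat P)/(bc))\geq(\frac95-o(1))\eps^{7/2}$. By~\eqref{eq:T} and~\eqref{eq:bc},
\begin{equation}\label{eq:need}
\Big|\sum_m(k_m-g_m)\omega^m\Big|\geq\big(\tfrac35-o(1)\big)\eta.
\end{equation}
Moreover,~\eqref{eq:HXY}, \eqref{eq:step1} and~\eqref{eq:qfirst} give
\[
H(\hat Z)-H(\hat X-\hat Y)\leq H(Z)-H(XY)+\ln3+O(\eps^{12})=-\big(\tfrac35+o(1)\big)\eps^2\eta.
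\]
By~\eqref{eq:first}, it follows that $f-\sum_mk_m\geq(\frac15-o(1))\eta$. We subtract this from $e\leq(1+o(1))\eta$ and apply Lemma~\ref{lem:half}(b). Any limit point $(\tilde g,\tilde k)$ of $(g/\eta,k/\eta)$ then lies in the polytope
\[
0\leq\tilde g_m\leq\tfrac12,\qquad \tilde k_m\geq0,\qquad \sum_m\tilde g_m+2\sum_m\tilde k_m\leq\tfrac45.
\]
The convex function $|\sum_m(\tilde k_m-\tilde g_m)\omega^m|^2$ attains its maximum at a vertex. The non-zero vertices are of four kinds:
\begin{center}
\begin{tabular}{l|c}
non-zero coordinates & largest value of the function\\\hline
one $\tilde g_m=1/2$ & $100/400$\\
one $\tilde g_m=1/2$ and another $\tilde g_{m'}=3/10$ & $76/400$\\
one $\tilde g_m=1/2$ and one $\tilde k_{m'}=3/20$ & $139/400$\\
one $\tilde k_m=2/5$ & $64/400$
\end{tabular}
\end{center}
Inequality~\eqref{eq:need} requires a value of at least $144/400$. This contradiction proves the theorem.\qed

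\section{Entropic separation in the Bell and square scenarios}\label{sec:bell}

With four observed variables a binary example suffices. In this section the regular values are $\pm1$, an error is an outcome with $XY\neq UV$, and $\eta:=\eps^3$.

Let the settings $U,V$ be independent, each with mean $\eps$. With probability $1-\eta$ the source $C$ sends a uniform sign $\gamma$, and the outputs are $X=\gamma U$ and $Y=\gamma V$. With probability $\eta$ it sends a maximally entangled pair of qubits, on which optimal CHSH measurements~\cite{CHSH} are made. Their outcomes are unbiased, and we label them so that an error has probability $\cos^2(\pi/8)$ if $U=V=1$ and $\sin^2(\pi/8)$ otherwise. We call this distribution $Q'_\eps$. It lies in $\PM(P_4^\qu)\subseteq\PM(C_4^\qu)$.

\begin{thm}\label{thm:bell}
For all sufficiently small $\eps>0$, every $P\in\PM(C_4^\cl)$ satisfies
\[
\|\bH(P)-\bH(Q'_\eps)\|_\infty>\eps^{7}.
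\]
In particular, $\GM(P_4^\cl)\subsetneq\GM(P_4^\qu)$ and $\GM(C_4^\cl)\subsetneq\GM(C_4^\qu)$.
\end{thm}

For a distribution on $\{\pm1\}^4$, let $m_{uv}$ be the probability of an error with $(U,V)=(u,v)$, and put $\mu:=m_{++}-m_{+-}-m_{-+}-m_{--}$. With $W:=XY$, the indicator of an error is $(1-WUV)/2$, so
\begin{equation}\label{eq:mu}
4\mu=\E U+\E V+\E[UV]-\E[WU]-\E[WV]-\E W-2e.
\end{equation}
For $Q'_\eps$ the error probability $e_Q$ satisfies $e_Q\asymp\eta$, and $4\mu=(\sqrt2-1+o(1))\eta$. The following form of the CHSH inequality is proved in Appendix~\ref{app:chsh}.

\begin{lemma}\label{lem:chsh}
Consider classical square models with outputs $\pm1$ in which $e=O(\eta)$, both $\E U$ and $\E V$ are $\eps(1+o(1))$, and $\operatorname{Cov}(U,V)=o(\eta)$. Then $\mu\leq o(\eta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bell}]
Suppose that classical distributions violate the claim along a sequence $\eps\to0$. By Proposition~\ref{prop:rigid} we may assume that they converge to the uniform distribution on the solutions of $XY=UV$. Expectations $\E$ below refer to the truncated variables, and $\E_Q$ refers to $Q'_\eps$. Put $a=\E U$, $b=\E V$ and $r=e+\eta$. All three tend to zero. By changing the signs of $(U,X)$ or of $(V,Y)$ we may assume that $a,b\geq0$. Let $\ln2-\phi(s)$ be the entropy of a sign with mean $s$. The function $\phi$ is even and smooth near zero, with $\phi(s)=s^2/2+O(s^4)$.

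The informations $I(U\!:\!YV)$, $I(V\!:\!XU)$, $I(U\!:\!X)$ and $I(V\!:\!Y)$ vanish for $Q'_\eps$. They are therefore $O(\eps^7)$ for the truncated variables, and the corresponding expectations factorise up to $O(\eps^{7/2})=o(\eta)$. Hence
\[
\E X=\E[UYV]+O(r)=a\,\E[YV]+O(r)=ab\,\E Y+O(r),
\]
and symmetrically $\E Y=ab\,\E X+O(r)$. It follows that $\E X$ and $\E Y$ are $O(r)$, as are $\E[XU]$, $\E[XV]$, $\E[YU]$ and $\E[YV]$. Thus $\xi_X,\xi_Y=O(r^2)$, and $\hat X$ has entropy $\ln2-O(r^2)$ conditioned on $\hat W$, on $\hat W\hat U$, or on $\hat W\hat V$, where $\hat W=\hat X\hat Y$.

For both values of $u$ we have $\E[WU|U=u]=b+O(r)$. Expanding $\phi$ about the average of these two numbers gives $H(\hat W|\hat U)=\ln2-\phi(\E[WU])+O(r^2)$. Also $H(\hat X\hat Y|U)=H(\hat X\hat Y|\hat U)+O(p_U)$, because entropy is Lipschitz near the uniform distribution. Altogether,
\begin{align*}
H(XY)&=2\ln2-\phi(\E W)+O(r^2),\\
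H(XY|U)&=2\ln2-\phi(\E[WU])+O(r^2+p_U),
\end{align*}
and similarly for $V$. The same formulae hold for $Q'_\eps$ with remainders $O(\eta^2)$. Comparing them gives
\begin{equation}\label{eq:match}
\begin{aligned}
\phi(\E W)&=\phi(\E_QW)+O(r^2),\\
\phi(\E[WU])&=\phi(\E_Q[WU])+O(r^2+p_U),\\
\phi(\E[WV])&=\phi(\E_Q[WV])+O(r^2+p_V).
\end{aligned}
\end{equation}
Comparing the entropies of the settings gives
\begin{equation}\label{eq:xiUV}
\xi_U=\phi(a)-\phi(\eps)+O(\eps^7),\qquad \xi_V=\phi(b)-\phi(\eps)+O(\eps^7).
\end{equation}

Now $\E[WU]=b+O(r)$ and $\E[WV]=a+O(r)$, while both are $\eps+O(\eta)$ under $Q'_\eps$. We combine~\eqref{eq:match} with~\eqref{eq:xiUV} and absorb $p_U$ and $p_V$ using Lemma~\ref{lem:trunc}. The result is
\begin{equation}\label{eq:xisum}
\xi_U+\xi_V=O\big((a+b+\eps+r)\,r\big).
\end{equation}
Fano's inequality and Lemma~\ref{lem:trunc} then show that $e\leq(1+o(1))e_Q$, so $r=O(\eta)$. Equations~\eqref{eq:xiUV} and~\eqref{eq:xisum} next give $a,b=O(\eps)$, and thus $\xi_U+\xi_V=O(\eps\eta)$ and $p_U,p_V=o(\eps\eta)$. Since $\xi_U,\xi_V\geq0$, we obtain
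\[
\eps-o(\eta)\leq a,b\leq\eps+O(\eta),\qquad \E[UV]=ab+o(\eta).
\]

Both arguments of $\phi$ in the first line of~\eqref{eq:match} are now $\eps^2(1+o(1))$, so they differ by $O(\eta^2/\eps^2)=o(\eta)$. In the other two lines they are $\eps(1+o(1))$, and again differ by $o(\eta)$. Up to $o(\eta)$, each of the seven signed terms in~\eqref{eq:mu} is therefore at least its value for $Q'_\eps$. Hence $4\mu\geq(\sqrt2-1-o(1))\eta$, contradicting Lemma~\ref{lem:chsh}.
\end{proof}

\section{General two-generation causal structures}\label{sec:general}

We call a set of observed nodes a \emph{face} if it has at most one element or if its elements have a common parent. Let $\cG$ be the graph on the observed nodes whose edges are the faces with two elements.

\begin{thm}\label{thm:general}
For a two-generation causal structure $\cC$ the following are equivalent.
\begin{itemize}
\item[(i)] $\GM(\cC^\cl)\neq\GM(\cC^\qu)$.
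\item[(ii)] $\PM(\cC^\cl)\neq\PM(\cC^\qu)$.
\item[(iii)] The graph $\cG$ contains an induced path on four vertices, an induced cycle on four vertices, or a clique that is not a face.
\end{itemize}
\end{thm}

When every source has two children, (iii) says that $\cG$ is not a disjoint union of stars. The role of this condition at the level of distributions goes back to Fritz~\cite{Fritz}.

\begin{proof}
Clearly (i) implies (ii). For a set $S$ of observed nodes, let $\cC_S$ be the causal structure on $S$ with one source for each maximal face within $S$. In both the classical and the quantum case, marginalisation maps distributions of $\cC$ to distributions of $\cC_S$. Conversely, each distribution of $\cC_S$ extends to one of $\cC$ by making the other outputs constant. Thus (i) holds for $\cC$ whenever it holds for some $\cC_S$.

\smallskip\noindent\emph{(iii) implies (i).}
For an induced path or cycle, apply Theorem~\ref{thm:bell}. Otherwise take a minimal clique $S=\{X_1,\ldots,X_n\}$ that is not a face. Then $n\geq3$, and $\cC_S$ has sources $A_1,\ldots,A_n$, where $A_i$ reaches all nodes except $X_i$. Fix a small $\eps$, and consider $(X,Y,Z,\ldots,Z)$ with $(X,Y,Z)$ distributed as $Q_\eps$. This is realisable in $\cC_S^\qu$ with $A_1=A$, $A_2=B$ and $A_3=C$, because $A$ and $B$ are classical.

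Suppose that its entropy vector is a limit of entropy vectors of classical models. The quantity $d(R,R'):=H(R|R')+H(R'|R)$ obeys the triangle inequality, and in these models $d(X_3,X_i)\to0$ for $i\geq4$. Replacing $A_i$ by an independent copy leaves $X_i$ unchanged, so it moves $X_3$ by at most $2d(X_3,X_i)$. Replace $A_4,\ldots,A_n$ one after another in the argument of $X_3$, and call the result $Z'$. Then
\[
d(X_3,Z')\leq2\sum_{i\geq4}d(X_3,X_i)\to0.
\]
The variable $Z'$ depends only on $A_1$, $A_2$ and private randomness. Hence $(X_1,X_2,Z')$ is a classical triangle distribution, with sources $A_1$, $A_2$ and $(A_3,\ldots,A_n)$. Its entropy vector tends to $\bH(Q_\eps)$, contradicting Theorem~\ref{thm:triangle}.

\smallskip\noindent\emph{(ii) implies (iii).}
Suppose that (iii) fails, so that it also fails for every $\cC_S$. We show by induction on the number of observed nodes that every quantum distribution is classical. Distributions factorise over the components of $\cG$, so we may assume that $\cG$ is connected.

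A vertex $v$ of maximum degree is then adjacent to all others (cf.~\cite{Wolk}). Indeed, otherwise there is an induced path $v,w,x$. Since $\deg w\leq\deg v$, some neighbour $y\neq w$ of $v$ is not adjacent to $w$, and $y,v,w,x$ induce a path or a cycle.

As all cliques are faces, adding $v$ to a face gives a face. By induction the nodes other than $v$ have a classical model, and all of its randomness can be supplied by sources that also reach $v$. The node $v$ can then compute all other outputs and sample its own from the required conditional distribution.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have shown that the entropies of the observed variables can certify that unobserved causes are non-classical, both in the triangle and in the Bell scenario. This settles Open Problems~8 and~10 of~\cite{WC}, with the sets defined as they are there. Among two-generation causal structures, passing from distributions to entropy vectors never removes the classical-quantum gap entirely, although individual non-classical distributions may still have classical entropy vectors.

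Our separations are small, and we have not computed how small $\eps$ must be. They also depend on non-convexity. In the Bell scenario this is unavoidable, since the argument of~\cite{linelike} shows that the classical and quantum sets generate the same convex cone. In the triangle, $Q_\eps$ satisfies $I(X\!:\!Y)<I(X\!:\!Y|Z)$, so its entropy vector lies in the convex cone generated by classical ones~\cite{WC}. The following version of the question therefore remains.

\begin{prob}
Is there a linear entropy inequality that holds in the classical triangle and is violated in the quantum triangle?
\end{prob}

\appendix

\section{The discrepancy with~\cite{review,linelike,WC}}\label{app:discrepancy}

Let $\Gamma_n^*$ be the set of all entropy vectors of $n$ variables, and let $\mathcal{L}$ be the subspace defined by the conditional independences of a causal structure. The proof of convexity in Lemma~9 of~\cite{review} (arXiv numbering) identifies $\overline{\Gamma_n^*\cap\mathcal{L}}$ with the convex cone $\overline{\Gamma_n^*}\cap\mathcal{L}$. The first set consists of limits of entropy vectors that obey the independences exactly. The second only requires the independences to hold in the limit. Kaced and Romashchenko showed that this distinction matters for conditional information inequalities~\cite{KR}.

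The two sets already differ for the fully observed causal structure $X\to Z\leftarrow Y$. The second contains the whole ray through $\mathbf{w}_3$, whereas by Proposition~\ref{prop:rigid}(b) the first contains only the points $(\ln N)\mathbf{w}_3$ of that ray. The usual way to scale down an entropy vector is to let one biased coin switch all variables off together, and a causal structure need not provide such a coin.

Three statements that rely on convexity are affected by our results.
\begin{itemize}
\item Theorem~1 of~\cite{linelike} asserts that $\GM(P_n^\cl)=\GM(P_n^\qu)$ for the line with $n$ observed nodes. By Theorem~\ref{thm:general} this fails for every $n\geq4$.
\item The Bell case of Proposition~6 of~\cite{WC} fails by Theorem~\ref{thm:bell}.
\item The inner approximation to the triangle in Proposition~9 of~\cite{WC} contains the whole ray through $\mathbf{w}_3$, in conflict with Corollary~\ref{cor:nonconvex}.
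\end{itemize}
All three remain correct, with their original proofs, if each set of entropy vectors is replaced by the closed convex cone it generates. The outer approximations and entropy inequalities derived in those papers are unaffected.

\section{Proof of Lemma~\ref{lem:half}}\label{app:half}

\emph{Part (a).} Let $A',B'$ be independent copies of $A,B$. With probability at least $1-4e$, none of the source triples $(A,B,C)$, $(A',B,C)$, $(A,B',C)$, $(A',B',C)$ produces an error. Fix values of $A',B'$ for which this bound holds conditionally, and define
\[
\alpha:=Z(A,B')-Z(A',B'),\qquad \beta:=Z(A',B),\qquad \gamma:=Y(A',C).
\]
In the absence of errors, the second triple gives $X=\gamma+\beta$, and the last two give $Y=\gamma-\alpha$. The first then gives $Z=\alpha+\beta$.

\medskip\noindent\emph{Part (b).} Fix $m$ and call the two outcomes counted by $g_m$ \emph{marked}. They are errors, and they differ in every coordinate. We first treat the case in which one party follows~\eqref{eq:linear}, and then reduce to it.

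\smallskip\noindent\emph{Two deviating parties.}
Let $F,F'\colon\Z_3\to\Z_3$, and suppose that the outputs have one of the forms
\begin{align*}
&\big(\beta+F(\beta),\ F'(\alpha)-\alpha,\ Z_0\big),\\
&\big(X_0,\ \gamma-F(\gamma),\ \beta+F'(\beta)\big),\\
&\big(\gamma+F(\gamma),\ Y_0,\ \alpha+F'(\alpha)\big).
\end{align*}
Arrange them in a $3\times3$ table, with rows indexed by the argument of $F$ and columns by that of $F'$. In each case the cell $(i,j)$ has $X-Y-Z=F(i)-F'(j)$.

Two marked cells in the same row or column would share one output and hence all three. This is impossible, because the output of the party following~\eqref{eq:linear} takes three different values along each row and column. So the $\ell\leq3$ marked cells lie in distinct rows and columns. We claim that the table contains at least $2\ell$ errors.

If $F$ or $F'$ is constant, the errors fill entire columns or rows, so there are at least $3\ell$. Otherwise at most $2\cdot2+1\cdot1=5$ cells are correct, which proves the claim for $\ell\leq2$. If $\ell=3$, order the rows and columns so that the marked cells are $(1,1),(2,2),(3,3)$ and the first two have the same outcome. Then $F(1)\neq F(2)$, $F'(1)\neq F'(2)$ and $F(1)-F'(1)=F(2)-F'(2)\neq0$. Each of the pairs $\{(1,3),(2,3)\}$, $\{(3,1),(3,2)\}$ and $\{(1,2),(2,1)\}$ therefore contains an error. This makes six errors and proves the claim.

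Each cell has probability $\frac19+o(1)$. Hence there is $\kappa=\frac12+o(1)$ such that the function
\[
t:=\one[\text{marked}]-\kappa\,\one[\text{error}]
\]
has non-positive expectation for every table. The same then holds for any classical model on the given sources in which one party follows~\eqref{eq:linear}. To see this, condition on the source shared by the other two parties. Generate each remaining source from its trit and an independent seed, and condition on the seeds. What is left is a table.

\smallskip\noindent\emph{Three deviating parties.}
We may assume that $e>0$. A party \emph{deviates} if its output differs from~\eqref{eq:linear}. We call a value of a source \emph{heavy} if, conditioned on it, the probability that some party deviates exceeds $e^{1/3}$, and \emph{light} otherwise. Each source is heavy with probability at most $4e^{2/3}$. The following events have probability $O(e^{4/3})$:
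\begin{enumerate}
\item two sources are heavy;
\item a source is heavy and the party that does not receive it deviates;
\item two parties deviate and their common source is light.
\end{enumerate}
For the first two events this follows from the independence of the sources. For the third, the two deviations are independent given the common source, so the probability is at most $e^{1/3}\cdot4e$ for each pair of parties.

Define three auxiliary output triples:
\begin{align*}
O_C&:=(X,Y,Z_0)\text{ if $C$ is heavy}, & O_C&:=(X,Y_0,Z_0)\text{ if $C$ and $B$ are light},\\
O_A&:=(X_0,Y,Z)\text{ if $A$ is heavy}, & O_A&:=(X_0,Y,Z_0)\text{ if $A$ and $C$ are light},\\
O_B&:=(X,Y_0,Z)\text{ if $B$ is heavy}, & O_B&:=(X_0,Y_0,Z)\text{ if $B$ and $A$ are light}.
\end{align*}
In the remaining cases each is set equal to $(X_0,Y_0,Z_0)$. Each triple defines a classical triangle model in which one party never deviates, so $\E\,t(O_A)$, $\E\,t(O_B)$ and $\E\,t(O_C)$ are non-positive.

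Outside the three exceptional events there are two possibilities. Either exactly one source is heavy and only its children can deviate, or no source is heavy and at most one party deviates. In both cases one auxiliary triple equals $(X,Y,Z)$ and the other two equal $(X_0,Y_0,Z_0)$, on which $t$ vanishes. Thus $t(X,Y,Z)=t(O_A)+t(O_B)+t(O_C)$ except with probability $O(e^{4/3})$. Taking expectations gives $g_m-\kappa e\leq O(e^{4/3})$.\qed

\section{Proof of Lemma~\ref{lem:expand}}\label{app:expand}

For a distribution on $\Z_3^3$, put
\[
r_z:=\Pr(Z=z),\qquad u_z:=\E[\omega^X\one_{Z=z}],\qquad v_z:=\E[\omega^Y\one_{Z=z}],
\]
and
\[
x:=\sum_zu_z,\qquad y:=\sum_zv_z,\qquad D_X:=\sum_z\frac{|u_z|^2}{r_z},\qquad D_Y:=\sum_z\frac{|v_z|^2}{r_z}.
\]
For $L_{a,b,c}$, Fourier inversion gives
\[
r_z=\tfrac13\big(1+2\re(ab\,\omega^{-z})\big),\qquad u_z=\tfrac13cN_z,\qquad v_z=\omega^{-z}u_z,
\]
where $N_z:=b+a\bar b\,\omega^{-z}+\bar a\,\omega^z$. In particular $x=bc$, $y=\bar ac$ and $D_X=D_Y$. We have
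\[
|N_z|^2=|a|^2+|b|^2+|ab|^2+2\re\big((ab+a\bar b^2+\bar a^2b)\,\omega^{-z}\big).
\]
Multiplying by $(3r_z)^{-1}=1-2\re(ab\,\omega^{-z})+O(\eps^4)$ and averaging over $z$ yields
\[
\frac{D_X}{|c|^2}=|a|^2+|b|^2-|ab|^2-2|a|^2\re(b^3)-2|b|^2\re(a^3)+O(\eps^6)=|ab|\big(\Phi(a,b)+O(\eps^4)\big).
\]
Hence $D_XD_Y/|xy|^2=(\Phi(a,b)+O(\eps^4))^2$ for $L_{a,b,c}$.

Passing to $P$ changes $r_z,u_z,v_z$ by $O(\eta)$. For both distributions, therefore, $u_z,v_z=O(\eps^6)$, $|x|\asymp|y|\asymp\eps^6$ and $D_X\asymp D_Y\asymp\eps^{12}$. The relative changes of $x$, $y$, $D_X$ and $D_Y$ are $O(\eta/\eps^6)=O(\eps^{7/2})$. By~\eqref{eq:trit},
\[
\ln3-H(X)=|x|^2+O(\eps^{18}),\qquad \ln3-H(X|Z)=D_X+O(\eps^{18}),
\]
and similarly for $Y$. The bias of $X$ given $X-Y$ is a linear combination, with bounded coefficients, of $x$, $y$ and $\E\,\omega^{-X-Y}=a\bar bc+O(\eta)$. It is thus $O(\eps^6)$, which completes the proof of~(a). We also obtain
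\[
\ln\Lambda(P)=\ln\frac{D_XD_Y}{|xy|^2}+O(\eps^6),
\]
which proves~(b).

For~(c), let $\delta$ denote the change in a quantity on passing from $L_{a,b,c}$ to $P$. The additional hypothesis implies that, for $L_{a,b,c}$,
\[
\frac{u_z}{r_z}=bc\,\big(1+\omega^z+o(1)\big),\qquad \frac{v_z}{r_z}=bc\,\big(1+\omega^{-z}+o(1)\big),
\]
and that $y=bc\,(1+o(1))$ and $D_X=D_Y=2|bc|^2(1+o(1))$. In the logarithms, the changes in $r_z$ contribute $O(\eta)$ and second-order terms contribute $O(\eps^7)$. Up to $o(\eps^{7/2})$ we therefore have
\[
\delta\ln\frac{D_X}{|x|^2}=\re\frac{\sum_z(\omega^{-z}-1)\,\delta u_z}{bc},\qquad
\delta\ln\frac{D_Y}{|y|^2}=\re\frac{\sum_z(\omega^{z}-1)\,\delta v_z}{bc}.
\]
The two numerators add up to $-\delta T$. Since $T(L_{a,b,c})=0$, this equals $-T(P)$.\qed

\section{Proof of Lemma~\ref{lem:chsh}}\label{app:chsh}

Conditioned on $D=d$, the model is a classical Bell model with independent settings $U_d=U(B,d)$ and $V_d=V(A,d)$. Let $a_d,b_d$ be their means, and let $e_d,\mu_d$ be the conditional values of $e,\mu$. Choose a value of $D$, labelled $0$, with $e_0\leq e$. Put $q_d:=e_d+e_0$, so that $\E q_D=O(\eta)$.

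The product $W=XY$ does not depend on $D$. The independent signs $U_dU_0$ and $V_dV_0$ therefore disagree with probability at most $q_d$. Let $s_d$ be a most likely value of $U_dU_0$. Then $V_dV_0\neq s_d$ with probability at most $2q_d$, and $U_dU_0\neq s_d$ with probability at most $3q_d$. Thus
\[
a_d=s_da_0+u_d,\qquad b_d=s_db_0+v_d,\qquad |u_d|,|v_d|\leq6q_d.
\]
Averaging over $D$ gives
\[
\E U=a_0\,\E s_D+O(\eta),\qquad \E V=b_0\,\E s_D+O(\eta),\qquad \E[UV]=a_0b_0+O(\eta).
\]
Since $\eta=\eps^3$, the hypotheses imply $a_0/b_0\to1$ and $a_0b_0=\eps^2(1+o(1))$. In particular $a_0,b_0=O(\eps)$ and $a_0b_0>0$. From
\[
o(\eta)=\operatorname{Cov}(U,V)=\operatorname{Cov}(a_D,b_D)=a_0b_0\operatorname{Var}(s_D)+\E[u_Dv_D]+O(\eps\eta)
\]
we deduce that $\E[u_Dv_D]\leq o(\eta)$. It now suffices to show that, uniformly in $d$,
\begin{equation}\label{eq:pointwise}
\mu_d\leq\tfrac12u_dv_d+O(\sqrt\eps\,q_d).
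\end{equation}

Suppose first that $q_d\leq\sqrt\eps$. Each pair of settings then has probability $\frac14+O(\sqrt\eps)$. A deterministic strategy makes an error on an even number of the four pairs. Hence the conditional error probability at $(+,+)$ is at most the sum of the other three, which is the CHSH inequality. This gives $\mu_d\leq O(\sqrt\eps\,e_d)$. Since $|u_dv_d|\leq36\sqrt\eps\,q_d$, inequality~\eqref{eq:pointwise} follows.

Suppose next that $q_d>\sqrt\eps$. As $W$ is independent of $D$ and $\E W=\E[UV]+O(\eta)=O(\eps^2)$,
\[
\mu_d\leq\E\big[UV\,\one[\text{error}]\,\big|\,D=d\big]=\tfrac12(a_db_d-\E W)=\tfrac12u_dv_d+O(\eps).
\]
Here $\eps<\sqrt\eps\,q_d$, so~\eqref{eq:pointwise} holds again. Averaging it over $D$ completes the proof.\qed

\end{document}
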